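\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bs}{\mathcal{S}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}

\title{Limit Laws of the Pseudo-Empirical Likelihood Ratio for Causal Inference without a Correct Propensity Score Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for an average treatment effect are most useful when they survive the failure of a working model. Huang, Wu and Zeng proved that the model-calibrated pseudo-empirical likelihood (PEL) ratio statistic has a scaled chi-squared limit if the propensity score model is correct. We remove this assumption. When only the outcome models are correct, the chi-squared limit persists under an explicit solvability condition. For normal linear outcome models this condition is also necessary for a valid interval of length $O_p(n^{-1/2})$, whatever critical value is used. Our main result describes the statistic beyond this threshold, under tail conditions that cover all three extreme-value domains. It diverges at the true effect, the coverage of the chi-squared interval tends to zero, and after rescaling it converges to an explicit functional of two marked Poisson processes. This can happen even with bounded data. We then change only the weights in the PEL function. The resulting scaled ratio converges to $\chi^2_1$ uniformly over the union of the logistic propensity model and the linear outcome model. This needs only moments of some order above two and an overlap bound that may be unknown.
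\end{abstract}

\noindent\textbf{MSC:} Primary 62G20; secondary 62G15, 60G70.

\noindent\textbf{Keywords:} Average treatment effect, double robustness, extreme values, model calibration, pseudo-empirical likelihood ratio statistic.

\tableofcontents

\section{Introduction}

In an observational study, treated and untreated subjects differ in covariates that also affect their outcomes. Estimation of the average treatment effect (ATE) therefore rests on a model for the propensity score (Rosenbaum and Rubin, 1983), on outcome regression models, or on both. Doubly robust estimators, such as those of Robins et al.\ (1994), are consistent when either specification is correct. Empirical likelihood calibration is a popular way to seek this protection with positive weights (Han and Wang, 2013; Chan and Yam, 2014).

Huang, Wu and Zeng (2024a), abbreviated HWZ below, built likelihood ratio intervals for the ATE from two tools of survey sampling: the pseudo-empirical likelihood (PEL) of Chen and Sitter (1999) and Wu and Rao (2006), and the model calibration of Wu and Sitter (2001). Their main result, Theorem 4, gives a scaled chi-squared limit for the PEL ratio under a correct propensity score model. Theorem 3 of their later paper on sample empirical likelihood has the same restriction (Huang et al., 2024b). For a wrong propensity model, HWZ derive no limit law. They recommend a bootstrap, and their arguments presuppose that the Lagrange multiplier converges to a solution of a population calibration equation.

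Empirical likelihood is known to be delicate under a false constraint. Chen et al.\ (2007) obtain normal limits when the moment function is bounded and the implied weights are bounded. Schennach (2007) shows that root-$n$ consistency can fail for unbounded moment functions. For one unbounded constraint, Ghosh and Chaudhuri (2019) show that the most extreme observation receives an exceptional weight, and they find the deterministic leading term of the statistic for testing that constraint. These results do not determine the PEL ratio. It is a difference of two maxima that both contain the calibration constraints, so that leading term cancels.

Doubly robust Wald intervals can be obtained by calibrated estimation of the working models (Vermeulen and Vansteelandt, 2015; Tan, 2020; Xia and Qiu, 2025). The last two papers allow high-dimensional covariates, but they restrict the tails of the covariates and the limit of the misspecified weights. For example, Xia and Qiu assume sub-Gaussian covariates and a population multiplier whose implied propensity scores stay away from zero and one.

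In this paper we determine what replaces Theorem 4 of HWZ when the propensity model is wrong. We locate the threshold up to which their conclusion survives, and we derive the rate and the limit law of the ratio beyond it. We then give weights for which the chi-squared limit holds uniformly under either model, with no assumption on the limit of a misspecified fit.

Section 2 fixes the notation. Section 3 treats the statistic of HWZ, and Section 4 treats the modified statistic. Examples follow in Section 5 and remarks in Section 6. All regularity conditions and proofs are in Section 7.

\section{Causal Inference by Pseudo-Empirical Likelihood}

\subsection{Basic setting and working models}

We observe $n$ independent copies $(x_j,T_j,Y_j)$ of $(x,T,Y)$, where $T\in\{0,1\}$ and $Y=TY_1+(1-T)Y_0$. Throughout, $T$ is independent of the potential outcomes $(Y_0,Y_1)$ given $x$. The index $i\in\{0,1\}$ always labels an arm and $j$ a subject. Write
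\[
I_i=1(T=i),\qquad \pi_i(x)=P(T=i\mid x),\qquad \bs_i=\{j:T_j=i\},\qquad \mu_i^0=\E(Y_i).
\]
The ATE is $\theta^0=\mu_1^0-\mu_0^0$, and $\Pn$ denotes an average over all $n$ subjects.

The working propensity model is logistic in a vector $z=z(x)$ that includes a constant. Its inverse probabilities are $d_1(x;\alpha)=1+e^{-z^\top\alpha}$ and $d_0(x;\alpha)=1+e^{z^\top\alpha}$, and $\hat\alpha$ is the maximum likelihood estimator. The working outcome models are $m_i(x;\beta_i)$, with estimators $\hat\beta_i$. The probability limits of the estimators are $\alpha^*$ and $\beta_i^*$.

\subsection{The model-calibrated PEL ratio}

For $j\in\bs_i$, put
\begin{equation}\label{weights}
a_{ij}=\frac{d_i(x_j;\hat\alpha)}{\sum_{l\in\bs_i}d_i(x_l;\hat\alpha)},\qquad
\hat u_{ij}=m_i(x_j;\hat\beta_i)-\Pn m_i(x;\hat\beta_i).
\end{equation}
The PEL function is $\ell(p_1,p_0)=(n/2)\sum_i\sum_{j\in\bs_i}a_{ij}\log p_{ij}$, where $p_i$ ranges over
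\[
\mathcal C_i=\Big\{p_i:\ p_{ij}>0,\ \sum_{j\in\bs_i}p_{ij}=1,\ \sum_{j\in\bs_i}p_{ij}\hat u_{ij}=0\Big\}.
\]
The maximizer is $\hat p_{ij}=a_{ij}/\hat D_{ij}$, where $\hat D_{ij}=1+\hat\lambda_i\hat u_{ij}>0$ and $\hat\lambda_i$ is a Lagrange multiplier. The point estimators are $\hat\mu_i=\sum_{j\in\bs_i}\hat p_{ij}Y_j$ and $\hat\theta=\hat\mu_1-\hat\mu_0$. The PEL ratio is
\[
r(\theta)=\sup\Big\{\ell(p_1,p_0):\ p_i\in\mathcal C_i,\ \sum_{j\in\bs_1}p_{1j}Y_j-\sum_{j\in\bs_0}p_{0j}Y_j=\theta\Big\}-\ell(\hat p_1,\hat p_0).
\]
A critical value $y\ge0$ gives the interval $\mathcal I(y)=\{\theta:-2r(\theta)\le y\}$. HWZ take $y$ to be either a bootstrap quantile or a $\chi^2_1$ quantile multiplied by a plug-in constant $\hat\delta$.

\section{The PEL Ratio under a Misspecified Propensity Score Model}

\subsection{A solvability condition}

Let $d_i=d_i(x;\alpha^*)$ and $U_i=m_i(x;\beta_i^*)-\E m_i(x;\beta_i^*)$. The weighted sample in arm $i$ estimates the law $Q_i$ given by
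\[
Q_if=\E\{I_id_if(x,Y_i)\}/\E(I_id_i).
\]
The population form of the calibration problem is the following condition on arm $i$.

\begin{description}
\item[S.] There is a number $\lambda_i$ such that $D_i=1+\lambda_iU_i>0$ almost surely, $\E(D_i^{-2})<\infty$ and $Q_i(U_i/D_i)=0$.
\end{description}

Such a number is unique, by monotonicity. Let $\Delta_i=Q_iU_i$ be the imbalance left after weighting. If $\Delta_i=0$, as happens under a correct propensity model, then {\bf S} holds with $\lambda_i=0$. If $\Delta_i\neq0$, define
\begin{equation}\label{gamma}
V_i=-\sign(\Delta_i)U_i,\qquad b_i=\operatorname{ess\,sup}V_i\in(0,\infty],\qquad
\gamma_i=-Q_i\Big(\frac{V_i}{1-V_i/b_i}\Big)\in[-\infty,\infty).
\end{equation}
In particular $\gamma_i=|\Delta_i|$ when $b_i=\infty$. A solution must have the form $D_i=1-lV_i$ with $0<l\le1/b_i$. As $l$ goes from $0$ to $1/b_i$, the quantity $Q_i\{V_i/(1-lV_i)\}$ increases continuously from $-|\Delta_i|$ to $-\gamma_i$. Hence, for $\Delta_i\ne0$,
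\[
\text{{\bf S} holds}\iff \gamma_i<0,\quad\text{or}\quad \gamma_i=0\ \text{ and }\ \E(b_i-V_i)^{-2}<\infty.
\]
We call arm $i$ \emph{supercritical} if $\Delta_i\ne0$ and $\gamma_i>0$. If $U_i$ is unbounded in both directions, every nonzero imbalance makes the arm supercritical. The same boundary criterion appears in the analysis of Kullback--Leibler projections by Honda and Takemura (2010).

\subsection{The chi-squared limit and its range}

Suppose that {\bf S} holds, and drop the index $i$. Define
\[
B=\frac{Q\{(Y-\mu^0)U/D^2\}}{Q(U^2/D^2)},\qquad R=Y-\mu^0-BU,\qquad s=Q(R^2/D^2),
\]
\begin{equation}\label{phi}
\phi=\frac{IdR}{\E(Id)D}+BU+Q\Big(\frac{R\dot d}{Dd}\Big)^{\!\top}\psi_\alpha
-Q\Big\{\Big(\frac BD+\frac{\lambda R}{D^2}\Big)\dot U\Big\}^{\!\top}\psi_\beta .
\end{equation}
Here $\dot d$ and $\dot m$ are the gradients in the parameters at $\alpha^*$ and $\beta^*$, and $\dot U=\dot m-\E\dot m$. The vectors $\psi_\alpha$ and $\psi_\beta$ are the influence functions of $\hat\alpha$ and $\hat\beta$. The conditions {\bf R1}--{\bf R4} and the envelope $H$ are given in Section \ref{sec:cond}.

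\begin{theorem}\label{thm1}
Assume {\bf R1}--{\bf R4}. Suppose that both arms satisfy {\bf S} and
\begin{equation}\label{side}
\E\{(H^2+Y_i^2)/D_i^2\}<\infty .
\end{equation}
If the propensity model is correct, or if both outcome models are correct, then
\[
\hat\theta-\theta^0=\Pn(\phi_1-\phi_0)+o_p(n^{-1/2}),\qquad
-2r(\theta^0)\dto\delta\chi^2_1,\qquad \delta=\frac{\Var(\phi_1-\phi_0)}{2(s_0+s_1)}.
\]
\end{theorem}

A correct propensity model gives $\lambda_0=\lambda_1=0$, which is the case treated by HWZ. Condition (\ref{side}) is automatic except on the boundary $\gamma_i=0$, because elsewhere $D_i$ is bounded away from zero. The next theorem shows that {\bf S} cannot be dropped, even under ideal outcome models.

\begin{theorem}\label{thm2}
Assume {\bf R1}--{\bf R4}. Let $Y_i=\tx^\top\beta_i^*+\epsilon_i$, where $\tx=\tx(x)$ includes a constant, $\E(\tx\tx^\top)$ is nonsingular, and $\epsilon_i\sim\mathrm N(0,\sigma_i^2)$ is independent of $(x,T)$. Let these models be fitted by least squares in each arm. If {\bf S} fails in either arm, then $\sqrt n|\hat\theta-\theta^0|\pto\infty$. Consequently, for any data-dependent critical values $y_n\ge0$ and any constant $A$,
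\[
P\big\{\theta^0\in\mathcal I(y_n)\ \text{and}\ \mathcal I(y_n)\ \text{has length at most}\ An^{-1/2}\big\}\to0 .
\]
\end{theorem}

The conclusion covers bootstrap critical values. Suppose in addition that $\E(H^2\mid U_i)\le C(1+U_i^2)$, as is true for bounded or jointly normal regressors. Then {\bf S} implies (\ref{side}) in the model of Theorem \ref{thm2}. In that model, {\bf S} in both arms is therefore necessary and sufficient for a valid PEL interval of length $O_p(n^{-1/2})$.

\subsection{The limit law beyond the threshold}

In a supercritical arm the statistic is governed by the largest values of $V_i$. The conditions {\bf T1}--{\bf T4} of Section \ref{sec:cond} require correct outcome models with independent errors. They also require the maximum of $V_i$ in arm $i$ to have an extreme-value limit, with location $b_{in}$, scale $h_{in}$ and index $\xi_i$.

Let $\Gamma_{i1}<\Gamma_{i2}<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $\epsilon_{i1},\epsilon_{i2},\ldots$ be copies of the regression error in arm $i$. The two processes and all the errors are independent. Put
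\[
G_{ik}=(\Gamma_{i1}^{-\xi_i}-\Gamma_{ik}^{-\xi_i})/\xi_i,
\]
which is read as $\log(\Gamma_{ik}/\Gamma_{i1})$ when $\xi_i=0$. Let $\kappa_{in}=(h_{in}\wedge1)/b_{in}$. When $h_{in}\to\rho_i\in[0,\infty]$, define the random concave function
\begin{equation}\label{Phi}
\Phi_i(t)=\gamma_i\,\Gamma_{i1}^{\,\xi_i\vee0}\,\inf_{k\ge1}\big\{(\rho_i\vee1)G_{ik}+t\epsilon_{ik}\big\}-\tfrac12(\rho_i\wedge1)\sigma_i^2t^2 ,
\end{equation}
where $\sigma_i^2$ is the error variance and $\infty\cdot0=0$.

\begin{theorem}\label{thm3}
Assume {\bf R1}--{\bf R4} and {\bf T1}. Suppose that at least one arm is supercritical, that every supercritical arm satisfies {\bf T2}--{\bf T3}, and that any other arm satisfies {\bf S} and (\ref{side}).
\begin{itemize}
\item[(a)] We have $-2r(\theta^0)\pto\infty$. Hence $P\{\theta^0\in\mathcal I(y_n)\}\to0$ whenever $y_n=O_p(1)$. This includes the scaled chi-squared interval of HWZ at every nominal level.
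\item[(b)] Suppose that both arms are supercritical and satisfy {\bf T4}, that $h_{in}\to\rho_i$, and that $b_{0n}/b_{1n}\to c_b$ and $\kappa_{0n}/\kappa_{1n}\to c_\kappa$ with $c_b,c_\kappa\in(0,\infty)$. Then
\[
\frac{b_{1n}^2}{n(h_{1n}\wedge1)}\,\{-2r(\theta^0)\}\ \dto\
\sup_{t\in\mathbb R}\Big\{\Phi_1(t)+\frac{c_\kappa}{c_b}\Phi_0\Big(-\frac t{c_\kappa}\Big)\Big\},
\]
and the limit is almost surely finite and positive.
\end{itemize}
\end{theorem}

The two terms of (\ref{Phi}) have a simple meaning. Calibration places an exceptional weight on one subject, whose error then displaces $\hat\theta$. The constraint $\theta=\theta^0$ can be met by passing this weight to other extreme subjects, or by tilting the bulk of the sample. The first move is cheaper when $\rho_i=0$, as for bounded or normal covariates. The second is cheaper when $\rho_i=\infty$, as for power tails. For exponential tails both contribute.

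\section{Doubly Robust PEL Ratio Confidence Intervals}

\subsection{Construction of the weights}

We keep the form of the PEL function and all its constraints, and replace only the weights $a_{ij}$. Let $\tx$ contain a constant and the regressors of all working models, and let the outcome models be linear in $\tx$. For an integer $K\ge1$ define
\[
g_K(t)=\begin{cases}1+e^t,&t\le\log K,\\ 1+K+K\log(1+t-\log K),&t>\log K.\end{cases}
\]
This function agrees with the inverse logistic probability up to level $1+K$. It is unbounded, which makes the calibration equations solvable. Its slow growth keeps the variance finite. Put $N=\lceil n/\log n\rceil$ and $L=\lceil\log^2n\rceil$.

\begin{description}
\item[Step 1.] Fit a logistic regression of $T$ on $\tx$ to the first $N$ subjects, called the pilot. Use zero coefficients if there is no unique maximum likelihood estimate.
\item[Step 2.] Take the pilot subjects whose fitted probability of arm $i$ is at most the $L$th smallest such value. Let $f_i$ be the fraction of them with $T=i$. Set $K_i=\lceil2/f_i\rceil$, or $K_i=1$ if $f_i=0$.
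\item[Step 3.] On the whole sample, solve $\Pn\{I_ig_{K_i}(\hat\zeta_i^\top\tx)\tx\}=\Pn\tx$ for $\hat\zeta_i$. Set $a_{ij}=g_{K_i}(\hat\zeta_i^\top\tx_j)/n$ for $j\in\bs_i$.
\end{description}

Step 3 is a convex problem. With the untruncated link it is the calibration used by Graham et al.\ (2012), Vermeulen and Vansteelandt (2015) and Tan (2020). Links with prescribed bounds are due to Deville and S\"arndal (1992), and Kott and Liao (2012) use them for double protection. Our additions are the slowly growing link and the choice of $K_i$ from observed treatment frequencies, which remove the need for a known bound.

\subsection{A uniform chi-squared limit}

Let $\tilde r$ and $\tilde\theta$ be the ratio and the estimator of Section 2.2 computed with the new weights. Let $\hat B_i$ be the least squares coefficient of $Y$ on $\tx$ in arm $i$, with weights $g_{K_i}'(\hat\zeta_i^\top\tx_j)$. Let $\hat\Sigma$ be the sample variance of $\hat\varphi_1-\hat\varphi_0$, where
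\[
\hat\varphi_i=I_i\,g_{K_i}(\hat\zeta_i^\top\tx)(Y-\hat B_i^\top\tx)+\hat B_i^\top\tx .
\]
Let $\hat s$ be the weighted residual sum of squares from regressing $Y_j$ on $(1,\hat u_{ij})$ with weights $a_{ij}$, added over the two arms. The scaling constant is $\tilde\delta=\hat\Sigma/(2\hat s)$.

For constants $c>0$, $q>2$ and $C<\infty$, let $\mathcal P$ be the class of laws such that
\[
c\le\pi_1\le1-c,\qquad \E(\|\tx\|^q+|Y_0|^q+|Y_1|^q)\le C,\qquad
\lambda_{\min}\{\E(\tx\tx^\top)\}\ge c,\qquad \E\Var(Y_1\mid x)\ge c,
\]
and such that $\pi_1$ is logistic in $\tx$ or both functions $\E(Y_i\mid x)$ are linear in $\tx$. The procedure does not use $c$, $q$ or $C$.

\begin{theorem}\label{thm4}
We have
\[
\sup_{P\in\mathcal P}\ \sup_{y\ge0}\ \big|P\{-2\tilde r(\theta^0)/\tilde\delta\le y\}-P(\chi^2_1\le y)\big|\to0 .
\]
For each $y$, the interval $\{\theta:-2\tilde r(\theta)\le\tilde\delta y\}$ has length $O_p(n^{-1/2})$ uniformly over $\mathcal P$. At each law in $\mathcal P$ for which all the models are correct, $\tilde\theta$ attains the semiparametric efficiency bound.
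\end{theorem}

Neither {\bf S} nor {\bf R4} is assumed here. The interval remains range-respecting, since each of its points is a difference of weighted means of observed outcomes.

\section{Examples}

Let $x$ be a symmetric scalar covariate, and let
\[
\pi_1(x)=\tfrac12-\vartheta\sign(x),\qquad Y_i=\mu_i^0+x+\epsilon_i,\qquad 0<\vartheta<\tfrac12 .
\]
The outcome models are correct and are fitted by least squares. The working propensity model omits the covariate, so that $z=1$. Then $Q_i$ is the conditional law given $T=i$, $V_1=x$ and $V_0=-x$. By symmetry, $\gamma_0=\gamma_1=\gamma$ and $c_b=c_\kappa=1$. Every law below belongs to some class $\mathcal P$, so Theorem \ref{thm4} applies to it.

\subsection{Bounded data}

Let $x$ have density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, let $\vartheta=0.4$, and let the errors be uniform on $[-1,1]$. The integrals of $(1-x^2)^2/(1-x)$ over $[-1,0]$ and $[0,1]$ are $5/12$ and $11/12$. Hence
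\[
\gamma=1-Q_1\Big(\frac1{1-x}\Big)=1-\frac{15}8\Big(0.9\cdot\frac5{12}+0.1\cdot\frac{11}{12}\Big)=\frac18 .
\]
Conditions {\bf T1}--{\bf T4} hold with $\xi=-1/3$, $b_n\to1$ and $h_n\asymp n^{-1/3}$. By Theorem \ref{thm3}, $-2r(\theta^0)$ has exact order $n^{2/3}$. By Lemma \ref{lem2} below, one subject in each arm has limiting weight $1/8$, and
\[
\hat\theta-\theta^0\dto(\epsilon_{11}-\epsilon_{01})/8 .
\]
This law satisfies all six regularity conditions of HWZ, yet their estimator is inconsistent. The double robustness asserted in their Theorem 2 therefore needs a further hypothesis, such as {\bf S}.

\subsection{Unbounded covariates}

Let $x$ and the errors be standard normal. Then $\gamma=2\vartheta\sqrt{2/\pi}>0$, however small $\vartheta$ is. Here $\xi=0$, $b_n\sim\sqrt{2\log n}$ and $h_n=1/b_n$. Condition {\bf T4} holds because $x\pm th_n\epsilon$ is normal with variance $1+t^2h_n^2$. Theorem \ref{thm3} gives
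\[
\frac{(2\log n)^{3/2}}n\{-2r(\theta^0)\}\dto
\gamma\sup_t\Big[\inf_k\Big\{\log\frac{\Gamma_{1k}}{\Gamma_{11}}+t\epsilon_{1k}\Big\}
+\inf_k\Big\{\log\frac{\Gamma_{0k}}{\Gamma_{01}}-t\epsilon_{0k}\Big\}\Big].
\]
With uniform errors, the exact order is $n/(\log n)^2$ for a Laplace covariate. It is $n^{1-2/\nu}$ for a Student covariate with $\nu>2$ degrees of freedom.

\section{Additional Remarks}

Theorems \ref{thm2} and \ref{thm3} do not conflict with Theorem 4 of HWZ, which assumes a correct propensity model. The failure they describe occurs with bounded inverse probabilities and is caused by the calibration step. By Theorem \ref{thm2}, a better critical value cannot restore the usual rate.

Some cases remain open. We give no limit law for the ratio when $\gamma_i=0$ and {\bf S} fails, or for tails outside {\bf T2}--{\bf T3}, although Theorem \ref{thm2} covers these cases under normal errors. When only one arm is supercritical, or the arms have different scales, we prove divergence only. Theorem \ref{thm4} is restricted to linear outcome models of fixed dimension, and we have not studied its finite-sample accuracy.

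\section{Appendix}

\subsection{Regularity conditions}\label{sec:cond}

\begin{itemize}
\item[{\bf R1}] For some $c>0$, $c\le\pi_1\le1-c$. For both $i$, $\E Y_i^2<\infty$ and $\E\Var(Y_i\mid x)>0$.
\item[{\bf R2}] In a neighbourhood of $\beta_i^*$, $m_i(x;\beta)$ is continuously differentiable in $\beta$, with gradient bounded in norm by $H(x)$. Here $H\ge1+\|z\|$ and $\E H^2<\infty$. Also $0<\E U_i^2<\infty$, and $\E(zz^\top)$ is nonsingular.
\item[{\bf R3}] We have $\hat\alpha-\alpha^*=\Pn\psi_\alpha+o_p(n^{-1/2})$ and $\hat\beta_i-\beta_i^*=\Pn\psi_{\beta_i}+o_p(n^{-1/2})$, with centred, square-integrable influence functions.
\item[{\bf R4}] The variable $z^\top\alpha^*$ is bounded.
\end{itemize}
Under a correct propensity model, {\bf R4} follows from {\bf R1}. The next conditions are used only for Theorem \ref{thm3}. In {\bf T2}--{\bf T4} we fix a supercritical arm $i$ and drop its index.
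\begin{itemize}
\item[{\bf T1}] In both arms, $\epsilon_i=Y_i-m_i(x;\beta_i^*)$ is independent of $(x,T)$. It has mean zero, variance $\sigma_i^2$ and a continuous distribution function.
\item[{\bf T2}] For some $b_n$, $h_n>0$ and $\xi$, we have $nP(T=i,\,V>b_n+h_ny)\to(1+\xi y)^{-1/\xi}$ whenever $1+\xi y>0$. The limit is $e^{-y}$ if $\xi=0$. Also $\max_{j\le n}H(x_j)=o_p(\sqrt n\,h_n)$.
\item[{\bf T3}] Either $b<\infty$ and $-1/2<\xi<0$, or $b=\infty$ and $(b_n/h_n)^2P(V>\iota b_n)\to0$ for every $\iota>0$.
\item[{\bf T4}] For every $t>0$, $\max_{j\in\bs_i}(V_j+th_n|\epsilon_j|)=b_n+O_p(h_n)$.
\end{itemize}
Condition {\bf T3} holds for normal, exponential and power tails. Under {\bf T2}, bounded errors always satisfy {\bf T4}.

In the proofs we usually work in one arm, drop its index, and let sums run over that arm. Statements about sample quantities hold with probability tending to one, and $C$ is a generic constant. The \emph{design} is the collection of all $(x_j,T_j)$.

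The maximum of $n$ copies of a square-integrable variable is $o_p(\sqrt n)$. Thus {\bf R1}--{\bf R4} give, for the weights (\ref{weights}) and every integrable $f$,
\begin{equation}\label{basic}
C^{-1}\le na_j\le C,\qquad \sum a_jf(x_j,Y_j)\pto Qf,\qquad |\hat u_j-U_j|\le O_p(n^{-1/2})H_j=o_p(1),
\end{equation}
uniformly in $j$. The density of $Q$ with respect to the law of $(x,Y_i)$ is bounded above and away from zero. In particular the $\hat u_j$ take both signs, so $\mathcal C$ is nonempty.

We also use the following fact. Suppose that the $a$-weighted empirical law of $(f_j,g_j)$ converges weakly in probability to the $Q$-law of $(f,g)$. Then
\begin{equation}\label{UI}
\sum a_jf_j^2\pto Qf^2<\infty\ \text{ and }\ \sum a_jg_j^2=O_p(1)\quad\Longrightarrow\quad\sum a_jf_jg_j\pto Q(fg).
\end{equation}
Indeed, by the Cauchy--Schwarz inequality, the product of a uniformly square-integrable sequence and an $L^2$-bounded sequence is uniformly integrable.

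\subsection{A dual representation}

This subsection applies to any positive weights that sum to one in each arm. Define
\[
\mathcal L(p)=\sum a_j\log(\hat p_j/p_j),\qquad
F(\eta)=\min_{p\in\mathcal C}\Big\{\mathcal L(p)+\eta\sum p_j(Y_j-\mu^0)\Big\}.
\]
The function $F$ is finite and concave, with $F(0)=0$. The function $\mathcal L$ is convex with compact sublevel sets. Hence $-2r(\theta)/n$, the minimum of $\mathcal L_1+\mathcal L_0$ under the parameter constraint, is convex and lower semicontinuous in $\theta$. It therefore equals its biconjugate:
\begin{equation}\label{dual}
-2r(\theta)=n\sup_\eta\{F_1(\eta)+F_0(-\eta)-\eta(\theta-\theta^0)\}.
\end{equation}

Let $y_j=\{\eta(Y_j-\mu^0)+\nu+\nu'\hat u_j\}/\hat D_j$ for some numbers $\nu$ and $\nu'$, and suppose that all $y_j>-1$. For $p\in\mathcal C$, apply $\log t\le t-1$ to $t=(1+y_j)p_j/\hat p_j$ and sum with weights $a_j$. This gives the usual weak duality bound of empirical likelihood (Owen, 2001),
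\begin{equation}\label{weak}
F(\eta)\ge\sum a_j\log(1+y_j)-\nu .
\end{equation}

Let $\hat R_j$ be the residuals from regressing $Y_j$ on $(1,\hat u_j)$ with weights $a_j/\hat D_j^2$. Put
\[
\hat s_i=\sum_{j\in\bs_i} a_{ij}\hat R_{ij}^2/\hat D_{ij}^2,\qquad \hat s=\hat s_0+\hat s_1,\qquad \hat\omega=\max_{i,j}|\hat R_{ij}|/\hat D_{ij}.
\]

\begin{lemma}\label{lem1}
(a) For every $\theta$, $-2r(\theta)\ge n|\hat\theta-\theta|/\{2(\hat\omega\vee\sqrt n)\}-\hat s/4$.

(b) Suppose that $\hat\omega=o_p(\sqrt n)$ and that $\hat s$, $1/\hat s$ and $\sqrt n(\hat\theta-\theta^0)$ are $O_p(1)$. Then $-2r(\theta^0)=n(\hat\theta-\theta^0)^2/(2\hat s)+o_p(1)$.
\end{lemma}

\begin{proof}
Since $\hat D_j$ is affine in $\hat u_j$, the normal equations give $\sum a_j\hat R_j/\hat D_j=0$. The fitted intercept is therefore $\hat\mu$. Let $|\eta|\hat\omega\le1/2$. For a lower bound on $F(\eta)$, use (\ref{weak}) with $y_j=\eta\hat R_j/\hat D_j$ and $\nu=-\eta(\hat\mu-\mu^0)$. For an upper bound, take $p_j=\hat p_j(1-y_j)$. By the normal equations, $p\in\mathcal C$ and $\sum p_jY_j=\hat\mu-\eta\hat s_i$. Since $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$, the two bounds yield
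\[
\big|F_1(\eta)+F_0(-\eta)-\eta(\hat\theta-\theta^0)+\eta^2\hat s/2\big|\le|\eta|^3\hat\omega\hat s .
\]
For (a), take $\eta=\sign(\hat\theta-\theta)/\{2(\hat\omega\vee\sqrt n)\}$ in (\ref{dual}). For (b), put $\eta=t/\sqrt n$. Then $n$ times the objective in (\ref{dual}) is $t\sqrt n(\hat\theta-\theta^0)-t^2\hat s/2+o_p(1)$, uniformly for bounded $t$. By concavity, its supremum is attained at some $t=O_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
Condition {\bf S} gives $Q(1/D)=1-\lambda Q(U/D)=1$. We also have $Q\{(Y-\mu^0)/D\}=0$. Under a correct propensity model this holds because $D=1$ and $Q$ is the law of $(x,Y_i)$. Under a correct outcome model it holds because $\E(Y_i-\mu^0\mid x)=U$.

The variable $\Xi=H+(H+|U|+|Y_i|)/D$ is square-integrable. This follows from (\ref{side}) and, when $\lambda\neq0$, from $U/D=(1-1/D)/\lambda$. Put $\hat d_j=d(x_j;\hat\alpha)$ and $D_j(t)=1+(\lambda+t/\sqrt n)\hat u_j$. For fixed $c_1$ and $c_2$, put
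\[
f=c_1U+c_2(Y-\mu^0),\qquad \hat f_j=c_1\hat u_j+c_2(Y_j-\mu^0),\qquad \chi_f=c_1/D-\lambda f/D^2 .
\]
For bounded $t$, each of $\hat d_j/d_j-1$, $D_j(t)/D_j-1$ and $(\hat f_j-f_j)/D_j$ is at most $O_p(n^{-1/2})\Xi_j=o_p(1)$ in absolute value, uniformly in $j$. The mean value theorem gives
\[
\hat u_j-U_j=\dot U_j^\top(\hat\beta-\beta^*)-\Pn U+n^{-1/2}\varrho_j .
\]
By {\bf R2} and dominated convergence, $\Pn(I|\chi_f\varrho|)=o_p(1)$, because $|\chi_f|H\le C\Xi^2$. A first-order expansion now gives, uniformly for bounded $t$,
\begin{align*}
S_f(t):=\frac{\Pn\{I\hat d\hat f/D(t)\}}{\E(Id)}
={}&\frac{\Pn(Idf/D)}{\E(Id)}+Q\Big(\frac{f\dot d}{Dd}\Big)^{\!\top}(\hat\alpha-\alpha^*)+Q(\chi_f\dot U)^\top(\hat\beta-\beta^*)\\
&-Q(\chi_f)\Pn U-\frac t{\sqrt n}Q\Big(\frac{fU}{D^2}\Big)+o_p(n^{-1/2}).
\end{align*}
The second-order terms are bounded by $O_p(n^{-1})\max_j\Xi_j\,\Pn\Xi^2=o_p(n^{-1/2})$. The first term on the right is centred and has finite variance.

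For $f=U$ we get $\sqrt nS_U(t)=Z_n-tQ(U^2/D^2)+o_p(1)$, where $Z_n=O_p(1)$ does not depend on $t$. This function changes sign on a large enough interval with arbitrarily high probability. Hence the unique multiplier satisfies $\hat t=\sqrt n(\hat\lambda-\lambda)=O_p(1)$.

For $f=R$ the term in $t$ vanishes, by the definition of $B$. Moreover $Q(R/D^2)=Q(R/D)-\lambda Q(RU/D^2)=0$, so $Q(\chi_R)=-B$. Since $\sum\hat p_j\hat u_j=0$,
\[
\hat\mu-\mu^0=S_R(\hat t)\,\E(Id)/\Pn(I\hat d)=\Pn\phi+o_p(n^{-1/2}).
\]
Finally, the weighted moments that define $\hat R_j$ converge, and $R$ is the corresponding population residual. Thus $\hat s_i\pto s_i$, which is positive by {\bf R1}, and $\hat\omega\le O_p(1)\max_j\Xi_j=o_p(\sqrt n)$. Lemma \ref{lem1}(b) and the central limit theorem finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Work in an arm where {\bf S} fails. We first show that $\sum a_j\hat D_j^{-2}\pto\infty$. If not, this sum is at most some constant $A$ with probability bounded away from zero, along a subsequence. By (\ref{basic}) we may pass to a further subsequence on which, almost surely, the weighted empirical law of the $\hat u_j$ converges to the $Q$-law of $U$, together with its second moment. With positive probability the bound $A$ holds infinitely often. Fix such an outcome and keep only those indices.

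Eventually some $\hat u_j$ exceeds a fixed positive number and another is below a fixed negative number. Since all $\hat D_j>0$, the multipliers $\hat\lambda$ are bounded, and we may assume that $\hat\lambda\to\lambda$. The function equal to $(1+\lambda u)^{-2}$ for $1+\lambda u>0$, and to $\infty$ otherwise, is lower semicontinuous in $(\lambda,u)$. Hence $D=1+\lambda U>0$ almost surely and $Q(D^{-2})\le A$. By (\ref{UI}), $Q(U/D)=\lim\sum a_j\hat u_j/\hat D_j=0$. Thus {\bf S} holds, a contradiction. It follows from (\ref{basic}) that $n\|\hat p\|^2\pto\infty$.

Let $\Pi$ be the least squares projection matrix in this arm. For every $A$, the Cauchy--Schwarz inequality gives
\[
n\|\Pi\hat p\|^2\le C\Big\|\sum\hat p_j\tx_j\Big\|^2\le2CA^2+2Cn\|\hat p\|^2\,\Pn\{\|\tx\|^21(\|\tx\|>A)\}.
\]
For large $A$ the last term is at most $n\|\hat p\|^2/2$. Hence $n\|\hat p-\Pi\hat p\|^2\pto\infty$.

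By the calibration constraint, $\hat\mu=\Pn\tx^\top\hat\beta+(\hat p-\Pi\hat p)^\top\epsilon$, where $\epsilon$ is the vector of errors. Condition on the design and on $\hat\beta_0$ and $\hat\beta_1$. The weights are then fixed, while the least squares residuals keep their normal laws and are independent between arms. So $\sqrt n(\hat\theta-\theta^0)$ is conditionally normal, with variance at least $\sigma^2n\|\hat p-\Pi\hat p\|^2\pto\infty$. This proves the first claim. The second follows because $\hat\theta\in\mathcal I(y_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Fix a supercritical arm. Let $V_{(1)}\ge V_{(2)}\ge\cdots$ be the ordered values of $V$ in this arm, and let $J$ be the index of the largest. We use the following standard consequences of {\bf T2} (de Haan and Ferreira, 2006, Section 1.2 and Theorem 2.1.1).
\begin{itemize}
\item The variables $(V_{(k)}-b_n)/h_n$ converge in distribution to $(\Gamma_k^{-\xi}-1)/\xi$, jointly for finitely many $k$.
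\item We have $b_n\to b$ and $h_n/b_n\to\xi\vee0$, and $b_n$ is regularly varying with index $\xi\vee0$.
\item If $\xi<0$, then $b-b_n=O(h_n)$, and $P(b-V<t\mid T=i)$ is regularly varying at zero with index $-1/\xi$.
\end{itemize}
In particular $V_J/b_n\dto\Gamma_1^{-(\xi\vee0)}$. Since $\E V^2<\infty$, this gives $b_n=o(\sqrt n)$. By {\bf T1}, the errors of the ordered subjects are independent copies of $\epsilon$, independent of the design. The limits in the two arms are independent, because the arms are independent samples given the treatment indicators.

Write $\hat v_j=-\sign(\Delta)\hat u_j$, $M=\hat v_J$ and $\hat D_j=1-\hat l\hat v_j$. Put
\[
e_j=Y_j-\mu^0-\hat u_j=\epsilon_j+U_j-\hat u_j .
\]
Then $\max_j|e_j-\epsilon_j|=o_p(1)$, and $\sum p_j(Y_j-\mu^0)=\sum p_je_j$ for all $p\in\mathcal C$. Part (b) of the next lemma is the analogue, in our setting, of Theorem 3.3 of Ghosh and Chaudhuri (2019).

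\begin{lemma}\label{lem2}
Under {\bf R1}--{\bf R4} and {\bf T1}--{\bf T3}, the following hold.
\begin{itemize}
\item[(a)] $\sum_{j\ne J}a_j(1+\epsilon_j^2)\hat D_j^{-2}=O_p(1)$. If $b=\infty$, then also $\sum_{j\ne J}a_j(1+\epsilon_j^2)(\hat D_j^{-1}-1)^2=o_p(1)$.
\item[(b)] $M\hat p_J\pto\gamma$, $\hat D_J=O_p(b_n/n)$ and $\hat lM\pto1$.
\item[(c)] $\sum_{j\ne J}\hat p_je_j=o_p(1/b_n)$. Hence $\hat\mu-\mu^0=\gamma\epsilon_J/V_J+o_p(1/b_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
By {\bf T2} and (\ref{basic}), $\max_j|\hat v_j-V_j|=o_p(h_n)$. Also $(V_J-V_{(2)})/h_n\dto G_2>0$. Therefore $M/V_J\pto1$ and
\begin{equation}\label{gaps}
M-\hat v_j=\{1+o_p(1)\}(V_J-V_j)\quad\text{uniformly in }j .
\end{equation}
Since $\sum a_j\hat v_j\pto-|\Delta|<0$, we have $0<\hat l<1/M$. For $j\ne J$ and every $l\in[0,1/M]$, it follows that
\begin{equation}\label{env}
0<(1-l\hat v_j)^{-1}\le2w_j,\qquad w_j=V_J/(V_J-V_j^+).
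\end{equation}
The $w_j$ and the $a_j$ depend only on the design.

(a) Suppose that $b<\infty$. Since $(b-V_J)/(V_J-V_{(2)})=O_p(1)$, we have $w_j\le O_p(1)/(b-V_j^+)$. Also $\E(b-V^+)^{-2}<\infty$, because $-1/\xi>2$. Thus $\sum_{j\neq J}a_jw_j^2=O_p(1)$.

Suppose that $b=\infty$. Then $w_j\le2$ when $V_j\le V_J/2$. For small $\iota$ we have $V_J/2>\iota b_n$ with probability near one. On that event the remaining subjects contribute $O_p\{(b_n/h_n)^2P(V>\iota b_n)\}=o_p(1)$ to $\sum_{j\ne J}a_jw_j^2$.

In both cases the first claim follows by taking expectations given the design. For the second claim, $\hat D_j\to1$ uniformly over $|V_j|\le A$, since $\hat l\pto0$. By (\ref{env}) and the preceding paragraph, the sum over the other subjects is bounded by a variable with conditional mean at most $CQ(|V|>A)+o_p(1)$. Now let $A\to\infty$.

(b) The function $v/(1-lv)$ increases with $l$. The calibration constraint, (\ref{env}) and (\ref{UI}) therefore give
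\[
M\hat p_J=-\sum_{j\ne J}\frac{a_j\hat v_j}{1-\hat l\hat v_j}\ \ge\ -\sum_{j\ne J}\frac{a_j\hat v_j}{1-\hat v_j/M}\ \pto\ \gamma>0 .
\]
Here we used $1/M\pto1/b$ and $Q(V=b)=0$. Thus $1-\hat lM=\hat D_J=a_J/\hat p_J=O_p(b_n/n)$. It follows that $\hat l\pto1/b$, and (\ref{UI}) applied to the first sum gives $M\hat p_J\pto\gamma$.

(c) By (a), (\ref{basic}) and the Cauchy--Schwarz inequality, $\sum_{j\ne J}\hat p_j|e_j-\epsilon_j|=O_p(n^{-1/2})=o_p(1/b_n)$. If $b<\infty$, then (\ref{UI}) gives $\sum_{j\ne J}\hat p_j\epsilon_j\pto Q\{\epsilon/(1-V/b)\}=0$. If $b=\infty$, write
\[
\sum_{j\ne J}\hat p_j\epsilon_j=\sum_{j\ne J}a_j\epsilon_j+\hat l\sum_{j\ne J}a_j\hat v_j\,\epsilon_j/\hat D_j .
\]
The first sum is $O_p(n^{-1/2})$, by conditioning on the design. The second sum tends to $Q(V\epsilon)=0$, by (a) and (\ref{UI}). Finally, $\hat l=O_p(1/b_n)$.
\end{proof}

The next lemma is the main step. Put $G_{nj}=\hat D_j/\kappa_n$ and $\Psi_n(t)=\min_j(G_{nj}+te_j)$.

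\begin{lemma}\label{lem3}
Assume in addition {\bf T4} and $h_n\to\rho$. For each fixed $t$,
\begin{equation}\label{Fexp}
F(t\kappa_n)=\kappa_n\hat p_J\Psi_n(t)-\tfrac12\kappa_n^2\sigma^2t^2+o_p(\kappa_n/b_n).
\end{equation}
The finite-dimensional distributions of $(b_n/\kappa_n)F(t\kappa_n)$ converge to those of $\Phi(t)$, which is finite.
\end{lemma}

\begin{proof}
\emph{(1) The extreme subjects.} We have $\kappa_n\to0$ and $n\kappa_n/b_n\to\infty$. For $\rho>0$ the second limit follows from $b_n=o(\sqrt n)$. For $\rho=0$ it follows because $b_n$ is slowly varying and $\sqrt nh_n\to\infty$ by {\bf T2}. Now $\hat D_j=\hat D_J+\hat l(M-\hat v_j)$. Lemma \ref{lem2}(b) and (\ref{gaps}) thus give $G_{nJ}=o_p(1)$ and, uniformly in $j$,
\begin{equation}\label{Gn}
G_{nj}=G_{nJ}+\{1+o_p(1)\}\frac{b_n}{M}(h_n\vee1)\frac{V_J-V_j}{h_n}.
\end{equation}
The factor $(b_n/M)(h_n\vee1)$ tends to $\rho\vee1$ in probability, since $\xi\le0$ whenever $\rho<\infty$. Applying {\bf T4} at $4|t|$, we obtain
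\begin{equation}\label{dom}
|te_j|\le G_{nj}/2+O_p(1)\quad\text{uniformly in }j .
\end{equation}

Let $k$ attain the minimum $\Psi_n(t)$. Since $\Psi_n(t)\le G_{nJ}+te_J=O_p(1)$, (\ref{dom}) shows that $\Psi_n(t)$, $G_{nk}$ and $te_k$ are $O_p(1)$. If $\rho=\infty$, then (\ref{Gn}) forces $k=J$. If $\rho<\infty$, the limiting gaps $G_1,G_2,\ldots$ increase to infinity, so the rank of subject $k$ is $O_p(1)$. We may therefore truncate the minimum at a large fixed rank and pass to the limit. This shows that the infimum in (\ref{Phi}), denoted $\Psi(t)$, is finite. It also shows that $(b_n\hat p_J,\Psi_n)$ converges to $(\gamma\Gamma_1^{\xi\vee0},\Psi)$ in finite-dimensional distribution.

Since $\kappa_nb_n\to\rho\wedge1$, it remains to prove (\ref{Fexp}). This is immediate for $t=0$. Fix $t\ne0$ and $\iota\in(0,1)$, and put $\eta=t\kappa_n$.

\medskip
\emph{(2) Lower bound.} Let $\Psi^-=\Psi_n(t)-\iota$. Apply (\ref{weak}) with $\nu=0$ and
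\[
y_j=\frac{\kappa_n(te_j-\Psi^-\hat l\hat v_j)}{\hat D_j}
=\kappa_n\Big\{\frac{te_j}{\hat D_j}-\Psi^-\Big(\frac1{\hat D_j}-1\Big)\Big\}.
\]
Then
\[
1+y_j=\frac{G_{nj}+te_j-\Psi^-}{G_{nj}}+\kappa_n\Psi^- .
\]
The numerator is at least $\iota$, and by (\ref{dom}) it is at least $G_{nj}/2-O_p(1)$. Hence $\min_j(1+y_j)$ is positive and bounded away from zero in probability. Also $y_J\ge0$, because $G_{nJ}=o_p(1)$. We may thus drop the term $j=J$ from (\ref{weak}). For the other terms,
\[
|\log(1+y_j)-y_j+y_j^2/2|\le O_p(1)\,y_j^2(|y_j|\wedge1).
\]
By Lemma \ref{lem2}(c),
\[
\sum_{j\ne J}a_jy_j=\kappa_n\Big\{t\sum_{j\ne J}\hat p_je_j+\Psi^-(\hat p_J-a_J)\Big\}=\kappa_n\hat p_J\Psi^-+o_p(\kappa_n/b_n).
\]
By Lemma \ref{lem2}(a), $\sum_{j\ne J}a_jy_j^2=O_p(\kappa_n^2)$. When $\rho=0$, every term of this order is $o_p(\kappa_n/b_n)$. When $\rho>0$ we have $b=\infty$, and Lemma \ref{lem2}(a) gives $\sum_{j\ne J}a_j(y_j/\kappa_n-t\epsilon_j)^2=o_p(1)$. Then $\sum_{j\neq J}a_jy_j^2=\eta^2\{\sigma^2+o_p(1)\}$, and uniform integrability gives $\sum_{j\ne J}a_jy_j^2(|y_j|\wedge1)=o_p(\kappa_n^2)$. In both cases,
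\[
F(\eta)\ge\kappa_n\hat p_J\{\Psi_n(t)-\iota\}-\eta^2\sigma^2/2+o_p(\kappa_n/b_n).
\]

\medskip
\emph{(3) Upper bound.} We construct a point of $\mathcal C$. If $\rho=0$, let $\mathcal A$ be empty and put $\sigma_A^2=0$. If $\rho>0$, let $\mathcal A=\{j:|V_j|\le A,\ |\epsilon_j|\le A\}$ for a large constant $A$. This set contains neither $J$ nor $k$, and $\hat D_j\to1$ uniformly on it.

Let $\tilde R_j$ be the residuals from regressing $e_j$ on $(1,\hat v_j)$ over $\mathcal A$, with weights $\hat p_j$. They are uniformly $O_p(1)$, and $\sum_{\mathcal A}a_j\tilde R_j=\sum_{\mathcal A}\hat p_j\hat D_j\tilde R_j=0$. The sums $\sum_{\mathcal A}a_j\tilde R_j^2$ and $\sum_{\mathcal A}\hat p_j\tilde R_j^2$ have a common limit $\sigma_A^2$. When $\rho>0$, $\sigma_A^2\to\sigma^2$ as $A\to\infty$.

Obtain $p'$ from $\hat p$ in two moves. Multiply $\hat p_j$ by $1-\eta\tilde R_j$ for $j\in\mathcal A$, and transfer mass $(1-\iota)\hat p_J$ from $J$ to $k$. Then $\sum p_j'=1$ and $\sum p_j'\hat v_j=-My$, where
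\[
0\le y=(1-\iota)\hat p_J(1-\hat v_k/M)\le(1-\iota)\hat p_J\kappa_nG_{nk}=O_p(\kappa_n/b_n).
\]
The second inequality uses $\hat v_k>0$ and $\hat l<1/M$. Hence $p_j=\{p_j'+y1(j=J)\}/(1+y)$ defines a point of $\mathcal C$. Using $p_j\ge p_j'/(1+y)$ and Lemma \ref{lem2}(c), we find
\begin{align*}
\mathcal L(p)&\le y+a_J\log(1/\iota)+\eta^2\{\sigma_A^2+o_p(1)\}/2,\\
\sum p_je_j&=\hat p_J\{\iota e_J+(1-\iota)e_k\}-\eta\sigma_A^2+o_p(1/b_n).
\end{align*}
Since $a_J\le C/n=o(\kappa_n/b_n)$,
\[
F(\eta)\le\kappa_n\hat p_J\{(1-\iota)\Psi_n(t)+\iota te_J\}-\eta^2\sigma_A^2/2+o_p(\kappa_n/b_n).
\]
Letting $\iota\to0$ and $A\to\infty$ in the two bounds proves (\ref{Fexp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Consider a supercritical arm. The difference $e_j-e_J$ equals $Y_j$ minus an affine function of $\hat u_j$. By the least squares property and Lemma \ref{lem2}(a),
\[
\hat s_i\le\sum_{j\ne J}a_j(e_j-e_J)^2/\hat D_j^2=O_p(1).
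\]
In any other arm, the proof of Theorem \ref{thm1} gives $\hat s_i=O_p(1)$ and $\hat\mu_i-\mu_i^0=O_p(n^{-1/2})$. Thus $\hat s=O_p(1)$ and $\hat\omega^2\le\hat s/\min a_{ij}=O_p(n)$.

By passing to subsequences and relabelling, we may assume that arm 1 is supercritical and has the smallest $b_{in}$ among such arms. By Lemma \ref{lem2}(c),
\[
b_{1n}(\hat\theta-\theta^0)=\gamma_1\epsilon_Jb_{1n}/V_J-Z_n+o_p(1),
\]
where $J$ refers to arm 1 and $Z_n$ depends only on the design and the errors in arm 0. The variable $\epsilon_J$ is independent of $(V_J,Z_n)$ and has a fixed continuous law, and $V_J/b_{1n}=O_p(1)$. Hence $b_{1n}|\hat\theta-\theta^0|$ is bounded away from zero in probability. Since $b_{1n}=o(\sqrt n)$, Lemma \ref{lem1}(a) gives $-2r(\theta^0)\pto\infty$.

In the notation of Section 4.2 of HWZ, $\hat\delta\le\lambda_{\max}(\hat\Omega)/\lambda_{\min}(\hat W)$. The numerator is $O_p(1)$, by {\bf R1}--{\bf R4} and $\hat\mu_i=O_p(1)$. The variables $1$, $U_i$ and $Y_i$ are linearly independent in each arm. Hence the limit of $\hat W$ at a fixed $\theta$ is positive definite, uniformly for bounded $\theta$. Therefore $\hat\delta=O_p(1)$.

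(b) For finite concave processes, convergence of finite-dimensional distributions implies convergence in distribution uniformly on compact sets. By Lemma \ref{lem3}, the process
\[
\frac{b_{1n}}{\kappa_{1n}}\{F_1(t\kappa_{1n})+F_0(-t\kappa_{1n})\}
\]
thus converges in this sense to $\Phi_1(t)+(c_\kappa/c_b)\Phi_0(-t/c_\kappa)$. Each $\Phi_i(t)$ tends to $-\infty$ as $|t|\to\infty$. For $\rho_i>0$ this is due to the quadratic term, and for $\rho_i=0$ it holds because the errors take both signs. A concave function that vanishes at zero and is negative at $\pm A$ attains its supremum in $[-A,A]$. The suprema therefore converge to a finite limit, and (\ref{dual}) gives the stated law.

It remains to prove positivity. For $0<|t|<1$ and $k\ge2$,
\[
(\rho\vee1)G_k+t\epsilon_k\ge(1-|t|)G_2+|t|\min\{\Psi(1),\Psi(-1)\}.
\]
Since $G_2>0$, the infimum in (\ref{Phi}) is attained at $k=1$ for $t$ near zero. The limit process then has derivative
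\[
\gamma_1\Gamma_{11}^{\xi_1\vee0}\epsilon_{11}-c_b^{-1}\gamma_0\Gamma_{01}^{\xi_0\vee0}\epsilon_{01}
\]
at zero. This is almost surely nonzero, so the supremum is positive.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

\begin{proof}
It suffices to argue along an arbitrary sequence of laws in $\mathcal P$. By splitting the sequence, we may assume that all its members have a logistic propensity score, or that all have linear regressions. The moment and eigenvalue bounds give a constant $A$ such that
\begin{equation}\label{eig}
\lambda_{\min}\big[\E\{\tx\tx^\top1(\|\tx\|\le A)\}\big]\ge c/2,\qquad\text{and hence}\qquad \E|\zeta^\top\tx|\ge c\|\zeta\|/(2A).
\end{equation}

\medskip
\emph{(1) The pilot.} The set of subjects in Step 2 is cut out by a half-space and has at least $L$ members. Given the covariates, Sauer's lemma bounds the number of such sets by $(N+1)^{\dim\tx+1}$. By Hoeffding's inequality and $L/\log N\to\infty$, the fraction $f_i$ differs by $o_p(1)$ from the average of $\pi_i$ over the selected set. In particular $K_i\le\bar K:=\lceil4/c\rceil$.

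Consider the logistic case. Overlap and (\ref{eig}) bound the true coefficient. On bounded sets the sample information matrix converges uniformly, and it is uniformly positive definite by (\ref{eig}). The average score at the true coefficient is $O_p(N^{-1/2})$, so concavity makes the pilot estimator $\sqrt N$-consistent. Since $\max_{j\le N}\|\tx_j\|=O_p(N^{1/q})$, the fitted probabilities are within $o_p(1)$ of the true ones, uniformly over the pilot.

Let $\pi_{(L)}$ be the $L$th smallest true value of $\pi_i$ in the pilot. Then $f_i\le\pi_{(L)}+o_p(1)\le2\pi_{(L)}$. Hence fewer than $L$ pilot subjects have $1/\pi_i>K_i$. For any fixed $K$ with $P(1/\pi_i>K)\ge2L/N$, Chebyshev's inequality shows that so small a count has probability $O(1/L)$. Thus, with probability tending to one, $K_i$ belongs to
\[
\mathcal K_{in}=\{K\le\bar K:\ P(1/\pi_i>K)<2L/N\}.
\]
In the linear case put $\mathcal K_{in}=\{1,\ldots,\bar K\}$.

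\medskip
\emph{(2) A fixed link.} Fix an arm and an integer $K\le\bar K$, and write $g=g_K$. Then $1<g(t)\le1+e^t$ and $0<g'\le K$, and $g'$ is Lipschitz. Let $\mathcal G$ be the antiderivative of $g$ that equals $t+e^t$ for $t\le0$. Put
\[
\mathcal M(\zeta)=\E\{I\mathcal G(\zeta^\top\tx)-\zeta^\top\tx\}.
\]
Since $c\le\pi\le1-c$ and $g$ is unbounded, we have $\pi\mathcal G(t)-t\ge c|t|-C$. By (\ref{eig}), $\mathcal M$ has a minimizer $\zeta^*$ of uniformly bounded norm, and its Hessian is uniformly positive definite on bounded sets. The minimizer satisfies
\begin{equation}\label{popbal}
\E\{Ig(\zeta^{*\top}\tx)\tx\}=\E\tx .
\end{equation}

We have $g(\zeta^{*\top}\tx)\le C\log(2+\|\tx\|)$. Hence $g(\zeta^{*\top}\tx)(\|\tx\|+|Y_i|)$ has a uniformly bounded moment of some order above two. The gradient of the sample version of $\mathcal M$ at $\zeta^*$ is therefore $O_p(n^{-1/2})$. The averages of $Ig'(\zeta^\top\tx)\tx\tx^\top$ and $Ig'(\zeta^\top\tx)\tx Y$ are within $o_p(1)$ of their means, uniformly over bounded $\zeta$. This holds because these functions have uniformly integrable envelopes and are Lipschitz in $\zeta$ after truncation of $(\tx,Y)$. By convexity, $\hat\zeta$ exists and $\hat\zeta-\zeta^*=O_p(n^{-1/2})$.

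Let $B$ solve $\E\{Ig'(\zeta^{*\top}\tx)\tx(Y-B^\top\tx)\}=0$. It is uniformly bounded, and $\hat B-B=o_p(1)$. Put
\[
\varphi=Ig(\zeta^{*\top}\tx)(Y-B^\top\tx)+B^\top\tx .
\]
The weights of Step 3 already lie in $\mathcal C$, so $\hat p=a$ and $\hat D_j=1$. The equation in Step 3 and the mean value theorem give
\[
\sum a_jY_j=\Pn\{Ig(\hat\zeta^\top\tx)(Y-B^\top\tx)+B^\top\tx\}=\Pn\varphi+o_p(n^{-1/2}).
\]
Also $\max_j|g(\hat\zeta^\top\tx_j)-g(\zeta^{*\top}\tx_j)|=O_p(n^{1/q-1/2})$, so that $\Pn(\hat\varphi-\varphi)^2=o_p(1)$.

\medskip
\emph{(3) Centring.} By (\ref{popbal}), $\E\varphi=\E\{Ig(\zeta^{*\top}\tx)Y\}$. In the linear case this equals $\mu^0$, again by (\ref{popbal}). In the logistic case $1/\pi=1+\exp(\zeta^{0\top}\tx)$ for some bounded $\zeta^0$, and
\[
0\le1-\pi g(\zeta^{0\top}\tx)\le1(1/\pi>K).
\]
For $K\in\mathcal K_{in}$, H\"older's inequality then gives
\[
\|\nabla\mathcal M(\zeta^0)\|+\big|\E\{Ig(\zeta^{0\top}\tx)Y\}-\mu^0\big|\le C(L/N)^{1-1/q}=o(n^{-1/2}).
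\]
Strong convexity on bounded sets gives $\zeta^*-\zeta^0=o(n^{-1/2})$. Since $g$ is Lipschitz, $\E\varphi=\mu^0+o(n^{-1/2})$.

\medskip
\emph{(4) The ratio.} Fix a pair of levels in $\mathcal K_{0n}\times\mathcal K_{1n}$, and let $\Sigma=\Var(\varphi_1-\varphi_0)$. This variance is bounded. Conditioning on $(x,T)$ and using $g\ge1$ gives $\Sigma\ge c^2$. By part (2), $\hat\Sigma/\Sigma\pto1$.

Since $\hat D_j=1$, the quantity $\hat s$ of Section 4.2 is the one in Lemma \ref{lem1}. We have $\hat s_i\le\sum a_jY_j^2=O_p(1)$. Since $a_j\ge1/n$,
\[
\hat s_1\ge\min_\beta\Pn\{I_1(Y-\beta^\top\tx)^2\}\ge c^2-o_p(1).
\]
The fitted values that define $\hat R_j$ have the form $\beta^\top\tx_j$, with $\Pn\{I(\beta^\top\tx)^2\}\le\sum a_jY_j^2$. Thus $\beta=O_p(1)$ and $\hat\omega=O_p(n^{1/q})$. Lemma \ref{lem1}(b) now gives
\[
-2\tilde r(\theta^0)/\tilde\delta=Z_n^2+o_p(1),\qquad
Z_n=\frac{\sum_{j>N}\{\varphi_{1j}-\varphi_{0j}-\E(\varphi_1-\varphi_0)\}}{\{(n-N)\Sigma\}^{1/2}} .
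\]
The pilot subjects could be omitted from this sum because $N=o(n)$.

There are at most $\bar K^2$ pairs of levels. The expansion therefore holds for all of them at once, and so for the selected pair. The selected pair depends only on the pilot, while each $Z_n$ is independent of the pilot. Each $Z_n$ is asymptotically standard normal by Lyapunov's theorem. This proves the $\chi^2_1$ limit, which is uniform in $y$ because the limit law is continuous. The bound on the length follows from Lemma \ref{lem1}(a) and $\tilde\delta=O_p(1)$.

Finally, fix a law under which all the models are correct. For large $n$, every $K\in\mathcal K_{in}$ of the logistic case has $P(1/\pi_i>K)=0$. Then $g(\zeta^{*\top}\tx)=1/\pi_i$ and $B^\top\tx=\E(Y_i\mid x)$. Hence $\varphi_1-\varphi_0-\theta^0$ is the efficient influence function of Hahn (1998).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

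Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. \emph{Statistical Science}, 29:380--396.

Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statistica Sinica}, 9:385--406.

Chen, X., Hong, H. and Shum, M. (2007). Nonparametric likelihood ratio model selection tests between parametric likelihood and moment condition models. \emph{Journal of Econometrics}, 141:109--140.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382.

Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

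Graham, B. S., Pinto, C. C. X. and Egel, D. (2012). Inverse probability tilting for moment condition models with missing data. \emph{Review of Economic Studies}, 79:1053--1079.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika}, 100:417--430.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In \emph{Proceedings of COLT 2010}, pages 67--79.

Huang, J., Wu, C. and Zeng, L. (2024a). Pseudo-empirical likelihood methods for causal inference. arXiv:2401.06919.

Huang, J., Wu, C. and Zeng, L. (2024b). Sample empirical likelihood methods for causal inference. arXiv:2403.16283.

Kott, P. S. and Liao, D. (2012). Providing double protection for unit nonresponse with a nonlinear calibration-weighting routine. \emph{Survey Research Methods}, 6:105--111.

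Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika}, 70:41--55.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Annals of Statistics}, 35:634--672.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Annals of Statistics}, 48:811--837.

Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. \emph{Journal of the American Statistical Association}, 110:1024--1036.

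Wu, C. and Rao, J. N. K. (2006). Pseudo-empirical likelihood ratio confidence intervals for complex surveys. \emph{Canadian Journal of Statistics}, 34:359--375.

Wu, C. and Sitter, R. R. (2001). A model-calibration approach to using complete auxiliary information from survey data. \emph{Journal of the American Statistical Association}, 96:185--193.

Xia, X. and Qiu, Y. (2025). Multiply robust inference of average treatment effects by high-dimensional empirical likelihood. arXiv:2509.00312.

\endgroup
\end{document}
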